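# Plane sections of particles of variable shape identify exactly two moments of the volume distribution

Claude

*Autonomous unpublished manuscript*

## Summary

The volume distribution of a population of particles gives the share of the total volume held by each size class. We ask what can be learned about it from sections of isotropically oriented convex particles whose shape is unknown and may vary with size. Its mean and variance are known to be estimable from plane sections. We prove that nothing else is identified: two volume distributions with finite variance can produce the same law of profiles if and only if their means and variances agree. This remains true if all particles are linear images of one prescribed body. When the volumes lie in $[a,b]$, linear maps with condition number at most $b/a$ suffice, and for ellipsoids this bound is sharp. Sections of dimension $k$ identify exactly $k$ moments. Silhouettes of convex particles in space identify no nonconstant functional of a nondegenerate, compactly supported size distribution. Finally, for ellipsoids with axial ratio at most $1+\varepsilon$ and a compactly supported volume density of smoothness $s$, the minimax error in estimating a weighted proportion from $n$ profiles is shown to be of order $(n^{-1}\log n)^{1/2}+\varepsilon^{3(s+1)/(s+3)}$.

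*Some key words:* Identifiability; Minimax rate; Particle size distribution; Random matrix; Stereology; Weighted proportion; Wicksell problem.

## 1. Introduction

Let $F$ be the distribution, by number, of the volume $V$ of a particle. For a set $\Delta\subset(0,\infty)$, consider the weighted proportion

$$
T=G(\Delta)=\left\{\int_0^\infty v\,dF(v)\right\}^{-1}\int_\Delta v\,dF(v). \tag{1}
$$

As is usual in particle size measurement, we call $G$ the volume distribution. Goldenshluger & Faraggi (2000) studied $T$ for spherical particles whose diameters are observed. They showed that the plug-in estimator is efficient but sensitive to rare large particles, and they stabilised it by shrinkage.

Real particles are seldom spheres, and an instrument usually records a plane section, a chord or a silhouette. The conversion to volume then depends on an assumption about shape. Our subject is how much of $G$ can be recovered when that assumption is dropped or holds only approximately.

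For spheres, plane sections determine $G$ (Wicksell, 1925). Nicholson (1970) and Watson (1971) considered functionals such as (1) in this model, and the optimal rate for a distribution function is $(n^{-1}\log n)^{1/2}$ (Groeneboom & Jongbloed, 1995; Golubev & Levit, 1998). Van der Jagt, Jongbloed & Vittorietti (2024) proved identifiability, under mild conditions, for particles of one known convex shape. The study of variable shape began with the ellipsoids of Wicksell (1926). Cruz-Orive (1976) showed that the joint distribution of size and shape is identified for spheroids that are all prolate or all oblate, but not for general ellipsoids, as Moran (1972) had conjectured. That result does not decide which features of the marginal distribution $G$ are identified. Some are: the mean and second moment of $G$ can be estimated from plane sections whatever the shapes (Jensen & Gundersen, 1985; Miles, 1985; Jensen & Sørensen, 1991). Kötzer (2006) reviews the area. We know of no earlier result on whether this list is complete.

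We prove that it is complete, in a strong sense. Any two volume distributions with the same mean and variance, for example a lognormal and a two-point distribution, belong to populations whose profiles have exactly the same law. The particles can all be ellipsoids, or all parallelepipeds, or all tetrahedra, and the construction is explicit. We then turn to nearly spherical ellipsoids and find the minimax rate for $T$ jointly in the sample size and the departure from sphericity. The rate is attained by an estimator that uses the eccentricity of each profile. Methods based on profile areas alone have a worse exponent in the shape term.

Sections are treated in § 2 and silhouettes in § 3. The estimator and its optimality are the subject of § 4, and § 5 describes the limits of the results. The Appendix contains the proofs.

## 2. Identification from sections

### 2·1. *The model*

Fix integers $1\le k<d$. Plane sections in space correspond to $(d,k)=(3,2)$ and linear probes to $(3,1)$. A particle is a convex body $K\subset\mathbb R^d$, with volume $V>0$. A population is a probability distribution $P$ on particles with finite mean volume. Its volume-weighted version is $\Pi(dK)\propto V\,P(dK)$, so that $G$ is the law of $V$ under $\Pi$. The possible volume distributions are the laws on $(0,\infty)$ with $\int v^{-1}dG<\infty$.

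A frame is a $d\times k$ matrix with orthonormal columns. Draw $K$ from $\Pi$, a uniform point $\xi$ in $K$, and an independent uniformly distributed frame $J$. The *section law* $Q$ is the law of the profile

$$
S=\{y\in\mathbb R^k:\xi+Jy\in K\}. \tag{2}
$$

To see that $Q$ describes the usual experiment, scatter the particles in a stationary and isotropic way, with total volume $\lambda$ per unit volume of space, and cut them by a fixed $k$-dimensional plane. Write $|S|$ for $k$-dimensional volume. By Fubini's theorem the profiles, taken up to translation, have intensity $\lambda|S|^{-1}Q(dS)$. When the total intensity is finite, a typical profile therefore has law

$$
Q^*(dS)\propto|S|^{-1}Q(dS).
$$

The origin in (2) is uniform within the profile, so $Q$ and $Q^*$ determine each other. Populations with the same $\lambda$ and $Q$ also give the same mean number of profiles. Under Poisson scattering they give the same law for the whole process of profiles.

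### 2·2. *Main result*

The *distortion* of a nonsingular linear map is the ratio of its largest to its smallest singular value. For an image of a ball this is the axial ratio, that is, the longest axis divided by the shortest.

**THEOREM 1.** *Let $G_0$ and $G_1$ be volume distributions with finite $k$th moments, and let $L$ be any convex body in $\mathbb R^d$. The following statements are equivalent.*

(i) *There are populations with volume distributions $G_0$ and $G_1$ and the same section law.*

(ii) *$\int v^j\,dG_0=\int v^j\,dG_1$ for $j=1,\ldots,k$.*

(iii) *There are populations as in* (i) *in which every particle is a linear image of $L$.*

*If these statements hold and $G_0,G_1$ are concentrated on $[a,b]$, where $a>0$, then the linear maps in* (iii) *can be chosen with distortion at most $b/a$.*

That (i) implies (ii) is the known consequence of the Blaschke–Petkantschin formula mentioned in § 1. The converse and the bound on distortion are new. The bound cannot be improved in general.

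**PROPOSITION 1.** *Let $k=d-1$ and $1\le\rho<b/a$. There are $G_0,G_1$ on $[a,b]$ that satisfy* (ii) *and are such that any two populations of ellipsoids with these volume distributions, and with axial ratios at most $\rho$, have different section laws.*

Both results are proved in the Appendix.

### 2·3. *Consequences for weighted proportions*

Let $\mathscr G(m)$ be the set of volume distributions whose first $k$ moments form the finite vector $m$. Call a functional *identified* if it takes the same value on any two populations with the same section law.

**COROLLARY 1.** *Consider the populations whose volume distribution has finite $k$th moment, with either arbitrary convex particles or linear images of a given $L$.*

(a) *A functional $\tau(G)$ is identified if and only if it depends only on the first $k$ moments of $G$.*

(b) *Let $\tau$ be real, with finite infimum $\tau_-$ and supremum $\tau_+$ on $\mathscr G(m)$. Among estimators whose distribution is determined by the section law, the minimax root mean squared error over the populations with $G\in\mathscr G(m)$ equals $(\tau_+-\tau_-)/2$.*

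Part (a) is immediate from Theorem 1. For (b), take any $G_0,G_1\in\mathscr G(m)$. An estimator has the same distribution under the two populations in (iii), so its error under one of them is at least $|\tau(G_0)-\tau(G_1)|/2$. The constant $(\tau_++\tau_-)/2$ attains the resulting bound. Thus, once the moments are known, no number of profiles reduces the worst-case error.

For plane sections, let $G$ have mean $\mu$ and variance $\sigma^2>0$, and let $\Delta=[x,\infty)$ with $0<x\le\mu$. Cantelli's inequality gives

$$
\frac{(\mu-x)^2}{\sigma^2+(\mu-x)^2}\le T\le1.
$$

The lower bound is approached by two-point laws with an atom just below $x$, and the upper bound by laws with nearly all their mass at $\mu$. In particular, for $x=\mu$ the minimax error is $\tfrac12$, as it would be without data.

### 2·4. *Construction of the populations*

Let $L$ have unit volume and take $K=A^{-1/2}RL$, where $A$ is a random positive definite matrix and $R$ is an independent uniform rotation. Suppose that the law of $A$ is *invariant*, meaning unchanged by orthogonal conjugation. The volume of $K$ is $(\det A)^{-1/2}$. Its section law turns out to depend only on the law of the upper left $k\times k$ block of $A$, which we call the *corner*. Theorem 1 therefore rests on a statement about random matrices.

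**THEOREM 2.** *Let $G_0,G_1$ be probability distributions on $(0,\infty)$ whose first $k$ moments are finite and equal. There are real positive definite $d\times d$ random matrices $A_0,A_1$ with invariant laws such that $(\det A_i)^{-1/2}$ has law $G_i$ and the two corners have the same law. If $G_0,G_1$ are concentrated on $[a,b]$, where $a>0$, the ratio of the extreme eigenvalues of each matrix can be kept at most $(b/a)^2$.*

The matrices are real, but we obtain them from complex ones. For $x\in(0,\infty)^d$, let $U$ be a Haar unitary matrix and put

$$
H=U\,\mathrm{diag}(x)\,U^*.
$$

The transpose $H^\top$, taken without conjugation, is also Hermitian with eigenvalues $x$. Since $HH^\top$ is similar to $H^{1/2}H^\top H^{1/2}$, its eigenvalues are real and lie between $\min x_l^2$ and $\max x_l^2$. Their product is $\prod x_l^2$. Let $\Lambda$ be the diagonal matrix of these eigenvalues, let $O$ be an independent Haar orthogonal matrix, and define

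$$
A(x)=O\Lambda O^\top. \tag{3}
$$

Write $\nu_x$ for the law of the corner of $A(x)$.

**LEMMA 1.** *Let $y=(y_0,\ldots,y_d)$ have positive entries, with $y_0,\ldots,y_{k+1}$ distinct, and let $y^{(j)}$ denote $y$ with $y_j$ deleted. Then*

$$
\sum_{j=0}^{k+1}\Big\{\prod_{0\le l\le k+1,\ l\ne j}(y_j-y_l)\Big\}^{-1}\nu_{y^{(j)}}=0. \tag{4}
$$

Now $\{\det A(y^{(j)})\}^{-1/2}$ is proportional to $y_j$. Separating the positive and negative terms of (4) thus proves Theorem 2 for pairs with disjoint supports and $k+2$ atoms in all. The general case follows by mixing; details are in the Appendix.

The use of $HH^\top$ was suggested by the relation between zonal and Schur polynomials (James, 1961) and by the reduction of real to complex spherical functions (Flensted-Jensen, 1978). Divided differences are also known to govern corners of complex Hermitian matrices (Olshanski, 2013). Our proof needs only standard facts about Schur polynomials.

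### 2·5. *An example*

Let $(d,k)=(3,2)$, and write $\delta_v$ for a unit mass at $v$. The distributions

$$
G_0=\tfrac14\delta_{10}+\tfrac34\delta_{12},\qquad G_1=\tfrac34\delta_{11}+\tfrac14\delta_{13}
$$

both have mean 11·5 and variance 0·75. Take $y$ proportional to $(10,11,12,13)$, and give particles of volume $10+j$ the random shape defined by $A(y^{(j)})$. This yields two populations of ellipsoids with axial ratios at most 1·3 and identical section laws. Particles larger than the mean hold three quarters of the volume in the first population and one quarter in the second.

## 3. Identification from silhouettes

In image analysis of dispersed particles, each particle is sampled by number and seen in projection. The *silhouette law* is the law of $J^\top K$, up to translation, where $K$ is drawn from $P$ and $J$ is an independent uniform frame. For spheres this is the model of Goldenshluger & Faraggi (2000). Here it is convenient to work with the number distribution $F$.

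**THEOREM 3.** *Consider number distributions with compact support in $(0,\infty)$.*

(a) *Two such distributions $F_0,F_1$ belong to populations of ellipsoids with the same silhouette law if and only if $\int v^{-j}dF_0=\int v^{-j}dF_1$ for $j=1,\ldots,k$.*

(b) *Let $(d,k)=(3,2)$, and let $\tau$ be any functional on the nondegenerate distributions of this kind. If $\tau(F)$ is determined by the silhouette law for all populations of convex particles with such an $F$, then $\tau$ is constant.*

The Appendix gives the proof.

## 4. Estimation for nearly spherical particles

### 4·1. *The problem*

From now on $(d,k)=(3,2)$. Choose the unit of volume so that $\Delta=[1,\infty)$, and fix $s,\gamma,M>0$. With $\ell=\lceil s\rceil-1$, let $\|g\|_s$ be the sum of the supremum norms on $\mathbb R$ of $g,\ldots,g^{(\ell)}$ and the Hölder constant of $g^{(\ell)}$ of order $s-\ell$.

For $0\le\varepsilon\le1$, let $\mathscr P(\varepsilon)$ consist of the populations of ellipsoids with axial ratios at most $1+\varepsilon$ for which $\log V$ has, under $\Pi$, a density $g$ that vanishes outside $[-\gamma,\gamma]$ and satisfies $\|g\|_s\le M$. Shape may depend on size in any way. We assume that $M$ is large enough for one such density $g_0$ to satisfy $\|g_0\|_s<M$ and $g_0(0)>0$. The data are independent profiles $S_1,\ldots,S_n$ with law $Q^*$.

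### 4·2. *Construction of the estimator*

For an ellipse $S$ with radius $r(\theta)$ measured from its centre, put

$$
Y_1=\frac23\int_0^{2\pi}r(\theta)^3\,d\theta,\qquad Y_2=\frac{4\pi}{3}\left(\frac{|S|}{\pi}\right)^{3/2},\qquad D=\left(\frac{Y_2}{Y_1}\right)^2-1.
$$

The quantity $D$ depends only on the eccentricity of $S$. Let $Y_{10},Y_{20}$ be the values of $Y_1,Y_2$ for the parallel section $S_0$ through the centre of the ellipsoid. Under (2),

$$
E(Y_{10}\mid K)=V,\qquad E(Y_{20}^2\mid K)=V^2; \tag{5}
$$

the second identity is a case of the formula of Furstenberg & Tzkoni (1971). Hence $-Y_{10}^2D$ is unbiased for the conditional variance of $Y_{10}$. This allows us to remove the second-order effect of shape from a smooth function of $Y_{10}$.

The observed section is not central. Under (2), $S$ is a translate of $Z^{1/2}S_0$, where $Z$ has the beta distribution with parameters $(2,\tfrac12)$ and is independent of $(K,J)$. Thus $\log Y_j=\log Y_{j0}+\zeta$, where $\zeta=\tfrac32\log Z$ has characteristic function

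$$
\psi(\omega)=\frac{\Gamma(5/2)\,\Gamma(2+3i\omega/2)}{\Gamma(5/2+3i\omega/2)}.
$$

Let $\varphi$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Let $\chi$ be smooth, equal to one on $(-\infty,\gamma+3]$ and to zero on $[\gamma+4,\infty)$. For a bandwidth $0<h\le1$, define

$$
f(x)=\chi(x)\int_{-\infty}^{x/h}\varphi(t)\,dt,\qquad u(x)=\frac1{2\pi}\int e^{i\omega x}\frac{\hat f(\omega)}{\psi(\omega)}\,d\omega,
$$

where $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$. Our estimator is

$$
\hat T_n=\frac{\sum_i|S_i|\Psi(S_i)}{\sum_i|S_i|},\qquad \Psi(S)=u(\log Y_1)+\tfrac12D\,(u''-u')(\log Y_1), \tag{6}
$$

truncated to $[0,1]$.

### 4·3. *Minimax rates*

**THEOREM 4.** *Under the assumptions of § 4·1, for $n\ge2$ and $0\le\varepsilon\le1$,*

$$
\inf_{\hat T}\sup_{\mathscr P(\varepsilon)}\{E(\hat T-T)^2\}^{1/2}\asymp\left(\frac{\log n}{n}\right)^{1/2}+\varepsilon^{3(s+1)/(s+3)}, \tag{7}
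$$

*where the ratio of the two sides lies between positive constants depending only on $s,\gamma,M$. The estimator* (6) *with $h=\max\{\varepsilon^{3/(s+3)},n^{-1}\}$ attains this rate. If the infimum is restricted to estimators based on the areas $|S_1|,\ldots,|S_n|$, the rate is*

$$
\left(\frac{\log n}{n}\right)^{1/2}+\varepsilon^{2(s+1)/(s+2)}. \tag{8}
$$

The proof is in the Appendix. The lower bound for the shape term in (7) comes from Theorem 1, and it uses the bound on distortion.

The rate (8) limits every procedure that first replaces each profile by a circle of equal area. For large $s$, such procedures can keep the rate for spheres only up to $\varepsilon$ of roughly $n^{-1/4}$. The estimator (6) keeps it up to roughly $n^{-1/6}$.

## 5. Discussion

The instability found by Goldenshluger & Faraggi (2000) is caused by the upper tail of $F$. The ambiguity found here is present even when all volumes lie in a short interval, and it does not diminish as the sample grows. In the model of § 2, an estimate of any feature of $G$ that is not a function of two moments cannot be consistent for all populations. It needs a restriction on shape, and Theorem 4 measures what one such restriction provides.

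Theorem 1 concerns pairs of distributions. It does not assert that each section law is compatible with every $G$ having the right moments; among ellipsoids, for instance, circular profiles force spheres. The construction lets shape depend on size. The model excludes serial sections, several views of one particle, and information in the relative positions of nonoverlapping particles.

We have proved the bound $b/a$ to be sharp only for hyperplane sections of ellipsoids. Theorem 4 is likewise confined to ellipsoids, and its bandwidth requires knowledge of $s$ and $\varepsilon$.

## Appendix

### *Proofs*

*Proof of Lemma* 1. The measures have compact support, so it suffices to integrate a polynomial $p$ in the entries of a symmetric $k\times k$ matrix. Let $I_{kd}=(I_k,0)$, of size $k\times d$, and put

$$
\bar p(Y)=E\,p(I_{kd}OYO^\top I_{kd}^\top).
$$

On real symmetric matrices $Y$ this is a polynomial invariant under orthogonal conjugation. It is therefore a symmetric polynomial in the eigenvalues, and so equals a polynomial in $\mathrm{tr}\,Y,\ldots,\mathrm{tr}\,Y^d$. This equality is an identity between polynomials in the entries of $Y$, so it also holds for complex symmetric $Y$. The matrix $HH^\top$ is complex symmetric and has the same eigenvalues as $\Lambda$. Consequently

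$$
\int p\,d\nu_x=E\bar p(\Lambda)=E\bar p(HH^\top)=E\,p\{(I_{kd}OH)(I_{kd}OH)^\top\}. \tag{A1}
$$

For a complex $k\times d$ matrix $W$, the expression $p(WW^\top)$ is a polynomial in the entries of $W$ that involves no conjugates. Powers of linear forms span the polynomials. Hence $p(WW^\top)$ is a finite linear combination of terms $\{\mathrm{tr}(CW)\}^m$, with $C$ of size $d\times k$. It follows that (A1) is a linear combination of terms

$$
E\{\mathrm{tr}(NH)\}^m,\qquad N=CI_{kd}O,
$$

where $N$ is independent of $U$ and has rank at most $k$.

Let $s_\kappa$ be the Schur polynomial of a partition $\kappa$ with at most $d$ parts, evaluated at the eigenvalues when its argument is a matrix. We use the following standard facts; see Macdonald (1995, Ch. I and its Appendix A).

1. The power $(\mathrm{tr}\,Y)^m$ is a linear combination of the $s_\kappa(Y)$ with $|\kappa|=m$.
2. The polynomial $s_\kappa$ is the character of an irreducible polynomial representation of the general linear group, which remains irreducible on the unitary group. By Schur's lemma, $E\{s_\kappa(NH)\mid N\}=s_\kappa(N)s_\kappa(x)/s_\kappa(I)$.
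3. If $N$ has at most $k$ nonzero eigenvalues and $\kappa$ has more than $k$ parts, then $s_\kappa(N)=0$.
4. If $\kappa$ has at most $k$ parts, then $s_\kappa=\det(h_{\kappa_r-r+t})_{r,t=1}^k$. Here $\sum_mh_m(x)z^m=\prod_l(1-x_lz)^{-1}$, and $h_m=0$ for $m<0$.

By the first three facts, $\int p\,d\nu_x$ is a finite linear combination of the $s_\kappa(x)$ with at most $k$ parts, and the coefficients do not depend on $x$.

The generating function in the fourth fact gives $h_m(y^{(j)})=h_m(y)-y_jh_{m-1}(y)$. Thus $s_\kappa(y^{(j)})=q(y_j)$, where

$$
q(z)=\det\{h_{\kappa_r-r+t}(y)-z\,h_{\kappa_r-r+t-1}(y)\}_{r,t=1}^k.
$$

This polynomial has degree at most $k$ and does not depend on $j$. The weights in (4) form a divided difference of order $k+1$, which annihilates $q$. □

Call a pair of probability measures on $(0,\infty)$ *elementary* if their supports are disjoint, they have at most $k+2$ atoms in all and no other mass, and their first $k$ moments agree. Since Vandermonde matrices are nonsingular, such a pair has exactly $k+2$ atoms, and its difference is a multiple of the divided difference at those atoms.

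The next lemma is a case of the integral representation of moment sets (Winkler, 1988). We include a proof.

**LEMMA A1.** *Let $G_0\ne G_1$ have finite and equal first $k$ moments. Let $\sigma_0,\sigma_1$ be the positive and negative parts of $G_0-G_1$, each of mass $\theta$. There is a random elementary pair $(\pi_0,\pi_1)$ with $\sigma_i=\theta E\pi_i$ for $i=0,1$.*

*Proof.* Let $\mathscr C$ be the set of laws on $\mathbb R^{k+1}$ with mean zero and at most $k+2$ support points. We first show that the law of any random vector $X$ with mean zero is a mixture of members of $\mathscr C$.

If the support is finite, Carathéodory's theorem provides a member of $\mathscr C$ carried by it. Subtract the largest multiple that leaves a nonnegative measure, and use induction on the size of the support.

In general, take conditional expectations $X_n$ of $X$ on finite $\sigma$-fields, with $X_n\to X$ almost surely. Take random $\pi^n\in\mathscr C$ such that $E\pi^n$ is the law of $X_n$. There is a convex increasing $\Phi\ge0$ with $\Phi(t)/t\to\infty$ and $E\Phi(|X|)<\infty$. Jensen's inequality gives $E\int\Phi(|x|)\,d\pi^n\le E\Phi(|X|)$. The sets $\{\pi\in\mathscr C:\int\Phi(|x|)\,d\pi\le t\}$ are weakly compact, because uniform integrability preserves the mean and weak limits cannot gain support points. Hence the laws of the $\pi^n$ are tight on $\mathscr C$. A subsequence converges in distribution to a random $\pi\in\mathscr C$, and $E\pi$ is the law of $X$.

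Apply this to $X=(-1)^i(1,v,\ldots,v^k)$, where $i$ is uniform on $\{0,1\}$ and $v$ has conditional law $\sigma_i/\theta$. The vector $X$ determines $(i,v)$. Its first coordinate shows that $\pi$ gives mass $\tfrac12$ to each value of $i$. Let $\pi_i$ be the law of $v$ given $i$ under $\pi$. Then $\sigma_i=\theta E\pi_i$, and the moments of $\pi_0$ and $\pi_1$ agree. Their supports are almost surely disjoint, since $\sigma_0$ and $\sigma_1$ are mutually singular. □

*Proof of Theorem* 2. First consider an elementary pair $(\pi_0,\pi_1)$ with atoms $v_0<\cdots<v_{k+1}$. Put $y_j=cv_j$ for $j\le k+1$ and $y_j=cv_0$ for $k+1<j\le d$, where

$$
c^d\,v_0^{d-k-1}\prod_{j=0}^{k+1}v_j=1.
$$

For $j\le k+1$ the entries of $y^{(j)}$ have product $1/v_j$, so $\{\det A(y^{(j)})\}^{-1/2}=v_j$. Draw $v_j$ from $\pi_i$ and set $A_i=A(y^{(j)})$. The masses of $\pi_0-\pi_1$ are proportional to the weights in (4), so the corners of $A_0$ and $A_1$ have the same law. The eigenvalue ratios are at most $(v_{k+1}/v_0)^2$.

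In general, $G_i=G_0\wedge G_1+\theta E\pi_i$ by Lemma A1, with $\theta=0$ if $G_0=G_1$. On the common part use $A_0=A_1=v^{-2/d}I$. On the remainder, mix the preceding construction over the random pair. The mixture is well defined because the law of $A(x)$ is continuous in $x$. If $G_0,G_1$ are concentrated on $[a,b]$, so are $\pi_0,\pi_1$ almost surely. □

*Proof of Theorem* 1. Clearly (iii) implies (i).

To show that (i) implies (ii), let $j\le k$. Write a $d\times j$ matrix as $X=WC$, where $W$ has orthonormal columns and $C$ is upper triangular with positive diagonal. Lebesgue measure is then a constant multiple of $\prod_lC_{ll}^{d-l}\,dC\,dW$ (Muirhead, 1982, Theorem 2.1.13). Comparison with the same formula for $k\times j$ matrices $Y$ gives, for measurable $\phi\ge0$,

$$
\int\phi(X)\,dX=c_{dkj}\,E\int\phi(JY)\det(Y^\top Y)^{(d-k)/2}\,dY.
$$

Let $\phi$ indicate that all columns lie in $K-\xi$. For fixed $K$ and $\xi$ we obtain

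$$
V^j=c_{dkj}\,E\int_{S^j}\det(Y^\top Y)^{(d-k)/2}\,dY. \tag{A2}
$$

Averaging over $(K,\xi)$ shows that $Q$ determines $\int v^jdG$.

Now assume (ii), and scale $L$ to unit volume. Let $A$ be either of the matrices $A_i$ in Theorem 2, and let $\Pi_i$ be the law of $K=A^{-1/2}RL$. Under $\Pi_i$ the volume has law $G_i$. Since $\int v^{-1}dG_i<\infty$, the measure $\Pi_i$ is the volume-weighted version of a population.

Write $\xi=A^{-1/2}R\xi_0$, with $\xi_0$ independent and uniform in $L$. Put $B=J^\top AJ$, which by invariance has the law of the corner of $A$. Then $A^{1/2}J=WB^{1/2}$ for a frame $W$. As $k<d$, rotations act transitively on frames, so $J'=R^\top W$ is uniform and independent of $(A,J,\xi_0)$. By (2),

$$
S=B^{-1/2}\{y:\xi_0+J'y\in L\}. \tag{A3}
$$

The set in braces is independent of $B$, and its law depends only on $L$. The two section laws are therefore equal. The distortion of $A^{-1/2}R$ is the square root of the eigenvalue ratio of $A$, which gives the last assertion. □

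*Proof of Proposition* 1. Choose $a=v_0<\cdots<v_k<b/\rho$ and $v_{k+1}=b$. Let $(G_0,G_1)$ be the elementary pair with these atoms, labelled so that $G_0$ charges $b$.

An ellipsoid with volume $v$ and shortest semi-axis $r$ has a largest hyperplane section of size proportional to $v/r$. If its axial ratio is at most $\rho$, the product of its semi-axes lies between $r^d$ and $\rho^{d-1}r^d$. The largest section thus has size between $cv^{(d-1)/d}$ and $c(\rho v)^{(d-1)/d}$, where $c$ depends only on $d$. Nearly largest sections have positive probability. The essential supremum of $|S|$ is therefore at least $cb^{(d-1)/d}$ for the first population, and at most the smaller number $c(\rho v_k)^{(d-1)/d}$ for the second. □

*Proof of Theorem* 3. (a) Centre each ellipsoid at the origin. Its polar body has volume proportional to $1/V$, and the central sections of the polar body are the polars of the centred silhouettes. Formula (A2), applied to the polar body with $\xi=0$, proves necessity.

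For sufficiency, apply Theorem 2 to the two laws of $1/V$, and take $K=A^{1/2}L$ with $L$ the centred ball of unit volume. In the notation of (A3), $J^\top K=B^{1/2}W^\top L$, and $W^\top L$ is a fixed $k$-dimensional ball. The silhouette law therefore depends only on the law of $B$.

(b) Put $m(F)=(\int v^{-1}dF,\int v^{-2}dF)$. Its range over the distributions in question is the open connected set $\mathscr M=\{m:m_1>0,\ m_2>m_1^2\}$. By (a), $\tau(F)=t\{m(F)\}$ for some function $t$ on $\mathscr M$.

On a ball, mark three congruent disjoint caps centred on orthogonal directions, so small that no great circle meets all three. Slicing off a cap changes the support function only in the directions belonging to that cap. A silhouette is determined by the support function on a great circle. Hence, in each direction of view, it depends on the presence of at most two of the caps.

Form one population by removing a uniformly chosen subset of the caps of even size, and another by removing one of odd size. In both, any two caps are removed independently with probability $\tfrac12$. The silhouette laws are thus equal. If the ball has volume $v$ and each cap has volume $c$, the number distributions satisfy

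$$
F_{\rm even}-F_{\rm odd}=\tfrac14(\delta_v-3\delta_{v-c}+3\delta_{v-2c}-\delta_{v-3c}).
$$

Both coordinates of $z=m(F_{\rm odd})-m(F_{\rm even})$ are nonzero, since the third derivatives of $v^{-1}$ and $v^{-2}$ are negative. Doubling all volumes gives a second pair, with difference $z'=(z_1/2,z_2/4)$. The vectors $z$ and $z'$ are linearly independent.

For $m\in\mathscr M$ and all small $\eta>0$, uniformly on compact sets, we can write $m=(1-\eta)m(F')+\eta\,m(F_{\rm even})$ with $m(F')\in\mathscr M$. Realise $F'$ by spheres. Replacing the even population by the odd one in this mixture gives $t(m)=t(m+\eta z)$. The same argument applies to $-z$ and $\pm z'$. Thus $t$ is locally constant, and hence constant. □

*Proof of Theorem* 4: *upper bounds.* Below, $C$ denotes constants that do not depend on $n$, $\varepsilon$, $h$ or the population.

We first verify the facts used in § 4·2. The first identity in (5) is the formula for volume in polar coordinates. Let $w$ be the half-width of $K$ in the direction normal to the plane. Then $|S_0|=3V/(4w)$, and the volume of the polar ellipsoid gives $E(w^{-3}\mid K)=4\pi/(3V)$. These imply the second identity. The plane through $\xi$ lies at distance $tw$ from the centre, where $t$ has density $\tfrac32(1-t^2)$ on $[0,1]$ given $(K,J)$. Then $Z=1-t^2$ has the stated law. The function $\psi$ has no real zeros, and Stirling's formula gives

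$$
|\psi(\omega)|\asymp(1+|\omega|)^{-1/2}. \tag{A4}
$$

Let $\varepsilon\le h\le1$. The bound on the axial ratio gives $|\log(Y_{j0}/V)|\le3\varepsilon$ for $j=1,2$. Also $|D|\le C\varepsilon^2$, because $D$ is a smooth even function of the logarithm of the ratio of the axes of $S$ and vanishes for circles.

Consider the bias. Put $\tilde f(v)=f(\log v)$. Since $Eu^{(j)}(x+\zeta)=f^{(j)}(x)$ and $\zeta$ is independent of $(Y_{10},D)$,

$$
E_Q\Psi=E\{\tilde f(Y_{10})+\tfrac12\tilde f''(Y_{10})Y_{10}^2D\}.
$$

Expanded about $V$, the expression in braces is

$$
\tilde f(V)+\tilde f'(V)(Y_{10}-V)+\tfrac12\tilde f''(V)\{(Y_{10}-V)^2+Y_{20}^2-Y_{10}^2\}
$$

plus a remainder. By (5), the second and third terms have conditional mean zero given $K$. The remainder is at most $C\varepsilon^3h^{-3}$ in absolute value. It vanishes unless $|\log V|\le4h$, an event of probability at most $8Mh$. Moreover, by the moment conditions on $\varphi$,

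$$
E\tilde f(V)=\int\varphi(t)\,\Pi(\log V\ge ht)\,dt=T+O(h^{s+1}).
$$

Therefore

$$
|E_Q\Psi-T|\le C(h^{s+1}+\varepsilon^3h^{-2}). \tag{A5}
$$

Next consider the second moment. We have $f'(x)=h^{-1}\varphi(x/h)+\chi'(x)$ and $\int|f|\le C$, so that

$$
|\hat f(\omega)|\le C(1+|\omega|)^{-1}(1+h|\omega|)^{-4}.
$$

By (A4) and Plancherel's theorem, $\int u^2\le C\log(2/h)$ and $\int(u^{(j)})^2\le Ch^{-2j}$ for $j=1,2,3$. The variable $X=\log V+\zeta$ has density at most $M$, and $|\log Y_j-X|\le3h$. For smooth $q$, the Cauchy–Schwarz inequality then gives

$$
E_Q\,q(\log Y_j)^2\le2Eq(X)^2+6h\int_{-3h}^{3h}Eq'(X+t)^2\,dt\le C\int\{q^2+h^2(q')^2\}.
$$

Taking $q=u$ and $q=u''-u'$, and using $D^2\le Ch^4$, we obtain

$$
E_Q\Psi^2\le C\log(2/h). \tag{A6}
$$

Under $Q^*$ the areas are bounded above. Their mean $\alpha=(E_Q|S|^{-1})^{-1}$ is bounded away from zero, because $|S_0|$ is and $EZ^{-1}=\tfrac32$. The variables $|S_i|\{\Psi(S_i)-E_Q\Psi\}$ have mean zero and variance at most $CE_Q\Psi^2$. By Chebyshev's inequality, $n^{-1}\sum|S_i|<\alpha/2$ with probability at most $C/n$, and on that event the truncated estimator has error at most one. Thus

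$$
E(\hat T_n-T)^2\le C\{n^{-1}\log(2/h)+(h^{s+1}+\varepsilon^3h^{-2})^2\}.
$$

The stated bandwidth yields the upper bound in (7).

For (8), use $\Psi=u(\log Y_2)$, which depends only on area. Expand $z\mapsto f(\tfrac12\log z)$ to first order about $V^2$, and evaluate at $z=Y_{20}^2$. The linear term has mean zero by (5). The remainder is $O(\varepsilon^2h^{-2})$ and vanishes unless $|\log V|\le4h$. The bias is thus at most $C(h^{s+1}+\varepsilon^2h^{-1})$, and (A6) still holds. Take $h=\max\{\varepsilon^{2/(s+2)},n^{-1}\}$. □

*Proof of Theorem* 4: *lower bounds.* It suffices to bound the risk by each term separately. The classes increase with $\varepsilon$, so for the shape terms we may assume that $\varepsilon$ is positive and small. Fix a smooth compactly supported $\phi\ge0$ with $\phi'(0)\ne0$ and $\phi''(0)\ne0$. Put $q(x)=c\phi(x/h)$, where $c$ is a small constant on which $C$ does not depend.

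*The shape term in* (7). Let $h=\varepsilon^{3/(s+3)}$ and $\eta=\varepsilon/5$, so that $e^{3\eta}\le1+\varepsilon$. Write $\Theta_tq(x)=q(x-t)$, and define

$$
\nabla=\prod_{j=0}^2(1-e^{-j\eta}\Theta_\eta)=\sum_{l=0}^3(-1)^lc_l\Theta_{l\eta},\qquad 0<c_l\le3.
$$

For $j=0,1,2$ we have $\sum_l(-1)^lc_le^{jl\eta}=0$. Hence the measures

$$
c_0\delta_x+c_2\delta_{x+2\eta},\qquad c_1\delta_{x+\eta}+c_3\delta_{x+3\eta}
$$

on the scale of log volume have equal masses and equal first two moments of volume. By Theorem 1 they are realised, after normalisation, by ellipsoids with axial ratios at most $e^{3\eta}$ and equal section laws. One choice at $x=0$ serves for all $x$ by rescaling.

Mix the volume-weighted measures with respect to $q(x)\,dx$. To both mixtures add spheres with log-volume density $g_0-c_0q-c_2\Theta_{2\eta}q$, which is nonnegative for small $c$ and $\varepsilon$. We obtain two populations with the same section law and with densities $g_0$ and $g_0-\nabla q$.

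Writing $\partial$ for differentiation, we have $1-e^{-j\eta}\Theta_\eta=\int_0^\eta e^{-jt}\Theta_t(\partial+j)\,dt$. Thus $\nabla q$ is the convolution of $q'''+3q''+2q'$ with a positive measure on $[0,3\eta]$ of mass $\eta^3\{1+O(\eta)\}$. As $\varepsilon\to0$, both $h$ and $\eta/h$ tend to zero, and so

$$
\|\nabla q\|_s\le Cc\,\eta^3h^{-3-s}\le Cc,\qquad \int_0^\infty\nabla q=-c\eta^3h^{-2}\{\phi''(0)+o(1)\}.
$$

For small $c$, both populations lie in $\mathscr P(\varepsilon)$. The data have the same law under each, while the values of $T$ differ by at least a constant multiple of $\varepsilon^{3(s+1)/(s+3)}$.

*The shape term in* (8). Let $h=\varepsilon^{2/(s+2)}$. For a spheroid with axes in the ratio $1:1:(1+\varepsilon)$, put $W=\log(Y_{20}/V)$. The formula $|S_0|=3V/(4w)$ gives

$$
W=\tfrac12\varepsilon(1-3t^2)+O(\varepsilon^2),
$$

where $t$, the cosine of the angle between the long axis and the normal, is uniform on $[-1,1]$. Hence $EW=O(\varepsilon^2)$ and $EW^2\asymp\varepsilon^2$.

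Since $|S|=Z|S_0|$, such spheroids with log volume $x$ give the same law of $|S|$ as spheres whose log volume under $\Pi$ is $x+W$. Take spheres with density $g_0-q$ together with spheroids with density $q$. The areas then have the same law as for a population of spheres with density $g_1=g_0-q+Eq(\cdot-W)$. By Taylor's formula,

$$
g_1-g_0=-q'\,EW+E\left\{W^2\int_0^1(1-z)\,q''(\cdot-zW)\,dz\right\}.
$$

It follows that $\|g_1-g_0\|_s\le Cc\,\varepsilon^2h^{-2-s}=Cc$, and that

$$
\int_0^\infty(g_1-g_0)=-\tfrac12c\,h^{-1}EW^2\{\phi'(0)+o(1)\}.
$$

This difference is of order $\varepsilon^{2(s+1)/(s+2)}$, as required.

*The sampling term.* This is the familiar rate for spheres, which we verify for the present class. Choose $0<r\le1$ with $g_0$ bounded away from zero on $[-2r,2r]$. Let $\phi_1$ be smooth, odd and supported in $[-r,r]$, with $\int_0^\infty\phi_1>0$. Put

$$
m=\left\lceil\frac{\log_2n}{2s+2}\right\rceil,\qquad q_1(x)=\sum_{j=1}^m2^j\phi_1(2^jx),\qquad g_1=g_0+c(nm)^{-1/2}q_1.
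$$

Then $\|g_1-g_0\|_s\le Cc\,n^{-1/2}2^{m(s+1)}\le Cc$. For small $c$, spheres with density $g_1$ therefore belong to $\mathscr P(0)$. The two values of $T$ differ by a constant multiple of $(m/n)^{1/2}$.

A circular profile is determined by $\log Y_1$. Under $Q^*$ this variable has density proportional to $w_i(x)=e^{-2x/3}(g_i*p)(x)$, where

$$
p(x)=\tfrac12e^{4x/3}(1-e^{2x/3})^{-1/2}\quad(x<0)
$$

is the density of $\zeta$. From $|\hat\phi_1(\omega)|\le C\min(|\omega|,|\omega|^{-1})$ we get $|\hat q_1(\omega)|\le C\min(1,2^m/|\omega|)$. By (A4), $\int(q_1*p)^2\le Cm$.

The function $q_1*p$ vanishes for $x>r$, and $(g_0*p)(x)\ge C^{-1}e^{4x/3}$ for $x\le r$. For $x\le-2$, the identity $\int\phi_1=0$ and the mean value theorem give $|(q_1*p)(x)|\le C\sum_j2^{-j}e^{4x/3}$. Splitting the integral at $-2$, we find

$$
\int\frac{(w_1-w_0)^2}{w_0}\le\frac{Cc^2}{n}.
$$

The Hellinger distance between the normalised densities is at most

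$$
2\left\{\int(w_1^{1/2}-w_0^{1/2})^2\Big/\int w_0\right\}^{1/2}\le Cc\,n^{-1/2}.
$$

For small $c$, the two laws of the sample are thus within total variation distance $\tfrac12$. Le Cam's two-point inequality (Tsybakov, 2009, Theorem 2.2) gives a lower bound of order $(m/n)^{1/2}\asymp(n^{-1}\log n)^{1/2}$. □

## References

Cruz-Orive, L. M. (1976). Particle size-shape distributions: the general spheroid problem. I. Mathematical model. *J. Microsc.* **107**, 235–53.

Flensted-Jensen, M. (1978). Spherical functions on a real semisimple Lie group. A method of reduction to the complex case. *J. Funct. Anal.* **30**, 106–46.

Furstenberg, H. & Tzkoni, I. (1971). Spherical functions and integral geometry. *Israel J. Math.* **10**, 327–38.

Goldenshluger, A. & Faraggi, D. (2000). Nonparametric estimation of weighted proportions with application to particle size measurement. *Biometrika* **87**, 157–71.

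Golubev, G. K. & Levit, B. Y. (1998). Asymptotically efficient estimation in the Wicksell problem. *Ann. Statist.* **26**, 2407–19.

Groeneboom, P. & Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23**, 1518–42.

James, A. T. (1961). Zonal polynomials of the real positive definite symmetric matrices. *Ann. Math.* **74**, 456–69.

Jensen, E. B. & Gundersen, H. J. G. (1985). The stereological estimation of moments of particle volume. *J. Appl. Prob.* **22**, 82–98.

Jensen, E. B. & Sørensen, F. B. (1991). A note on stereological estimation of the volume-weighted second moment of particle volume. *J. Microsc.* **164**, 21–7.

Kötzer, S. (2006). Geometric identities in stereological particle analysis. *Image Anal. Stereol.* **25**, 63–74.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford: Clarendon Press.

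Miles, R. E. (1985). A comprehensive set of stereological formulae for embedded aggregates of not-necessarily-convex particles. *J. Microsc.* **138**, 115–25.

Moran, P. A. P. (1972). The probabilistic basis of stereology. *Adv. Appl. Prob.* **4**, Suppl., 69–91.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

Nicholson, W. (1970). Estimation of linear properties of particle size distributions. *Biometrika* **57**, 273–98.

Olshanski, G. (2013). Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines. arXiv:1302.7116.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Jagt, T., Jongbloed, G. & Vittorietti, M. (2024). Stereological determination of particle size distributions for similar convex bodies. *Electron. J. Statist.* **18**, 742–74.

Watson, G. S. (1971). Estimating functionals of particle size distributions. *Biometrika* **58**, 483–90.

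Wicksell, S. D. (1925). The corpuscle problem. A mathematical study of a biometric problem. *Biometrika* **17**, 84–99.

Wicksell, S. D. (1926). The corpuscle problem. Second memoir. Case of ellipsoidal corpuscles. *Biometrika* **18**, 151–72.

Winkler, G. (1988). Extreme points of moment sets. *Math. Oper. Res.* **13**, 581–7.
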